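\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\cP{\mathcal{P}}
\def\CS{\textsf{(\textbf{CS})}}

\begin{document}
\title{Optimal length and coverage exponent of confidence intervals for the mean of invertible fractional linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the mean of a stationary process $X_t=\mu+(1-B)^{-d}A(B)\zeta_t$. Here $0\le d<1/2$, the filter $A$ is invertible with $\sum j^s|A_j|<\infty$ for some $s\ge1$, and the i.i.d. innovations have $p\ge4$ moments. None of these ingredients is known. We construct one randomized Studentized pivot whose distribution function is within $n^{-\min(s,\,p/2-1)+o(1)}$ of the normal one, without any Cram\'er condition. Its confidence intervals attain the semiparametric efficiency bound whenever the innovations have finite Fisher information, and we compute this bound in closed form. If $d>0$ and the innovations are not normal, the intervals are asymptotically strictly shorter than those based on the sample mean or on the best linear unbiased estimator. No pivot of efficient length has a better error exponent uniformly over the model.
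\end{abstract}

\section{Introduction}\label{intro}
A confidence interval is judged by how close its coverage is to the nominal level and by how short it is. Coverage is governed by the error of the central limit theorem (CLT) for the underlying pivot. For Studentized sums of weakly dependent data this error is of order $n^{-1/2}$ under mild conditions (cf. Jirak \cite{Jirak}, Cai \emph{et al.} \cite{Cai}). It can be reduced by means of Edgeworth expansions (cf. Hall \cite{Hall}, Lahiri \cite{Lahiri}), the block bootstrap (G\"otze and K\"unsch \cite{GK}) or the sieve bootstrap (Choi and Hall \cite{CH}). These refinements rely on short memory and on conditions of Cram\'er type. For long memory, improvements from a pre-filtered sieve bootstrap are studied by Poskitt \emph{et al.} \cite{PGM}. We know of no published result on the best possible error in that setting.

Nasari and Ould-Haye \cite{NO}, continuing \cite{CNO}, multiply a linear process by random weights that cancel the skewness of its sum. They obtain an error of order $1/n$, and they allow the weights to carry the Cram\'er condition. That result concerns exponentially decaying coefficients and a pivot normalized by its true variance, with weights tuned to the third moments of the process. For Studentized pivots, and for long memory, they prove CLTs without a rate. Their simulations show improved coverage, with intervals about $1.3$ to $1.5$ times as long as the classical ones. Other randomized intervals for dependent data \cite{LP,HLMH} pay for their robustness with a slower rate of shrinkage. This raises three questions. How accurate can a feasible interval be? How short can it be? Must one property be traded for the other?

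As to length, the sample mean is often regarded as nearly unbeatable under long memory. The best linear unbiased estimator (BLUE) of Adenstedt \cite{Ad} lowers its asymptotic variance by at most about two percent (Samarov and Taqqu \cite{ST}). For Gaussian data the BLUE is efficient (cf. \cite{TYZ}), and $M$-estimators are equivalent to the sample mean (Beran \cite{Beran}). For non-Gaussian data the closest earlier results are those of Hallin \emph{et al.} \cite{HTSC}, on local asymptotic normality in regression with fractional errors, and of Robinson \cite{Rob}, on adaptive estimation of trends in fractional series that start at time zero. There the information on the regression is proportional to the Fisher information of the innovations. This is not so in the problem treated here, because the unobserved innovations before time one contribute at first order.

In this paper we answer the three questions for invertible fractional filters with $s\ge1$ orders of summability and innovations with $p\ge4$ moments. The best error exponent for a pivot of efficient length is $\min(s,p/2-1)$. When the innovations have finite Fisher information $J$, the smallest asymptotic length is determined by the explicit constant $V(d,J)$ in (\ref{V}). A single randomized procedure attains both, so asymptotically there is no trade-off. Under long memory with non-normal innovations, it is both shorter than the classical interval and accurate to the above order.

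The construction has two parts. We first add to a weighted mean a nonlinear function of the differenced data, which cancels part of the noise. We then add a random variable whose law, estimated from the end of the sample, makes the sum very nearly normal with a known variance. Several ingredients come from elsewhere. Raising an unknown variance to a known level goes back to Stein \cite{Stein}. Additive randomization with known moments is due to Eriksson, as described in \cite{NO}. Products of independent estimates are a familiar way of removing bias (cf. \cite{KL}), and sampling from the positive part of a signed kernel is used in \cite{LBP}. Coverage error is treated as a minimax criterion, in a different problem, in \cite{CCF}.

Section \ref{reduction} presents the model, the variance reduction and the randomization scheme. Section \ref{error} deals with the error of the CLT, and Section \ref{length} with the length of the intervals. Section \ref{comparison} compares them with earlier intervals. The proofs are in Section \ref{proofs}.

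\section{Variance reduction}\label{reduction}
We observe $X_1,\dots,X_n$ from the process
\begin{equation}\label{model}
X_t=\mu+\sum_{j\ge0}a_j\zeta_{t-j},\qquad a(z)=\sum_{j\ge0}a_jz^j=(1-z)^{-d}A(z),
\end{equation}
where $A(z)=\sum_{j\ge0} A_jz^j$, $A(1)>0$, and the $\zeta_t$ are i.i.d. with mean zero and variance one. For $s\ge1$, $p\ge4$ and $L\ge2$, let $\cP(s,p,L)$ be the class of such processes with $\mu\in\mathbb R$ and
\[
0\le d\le\frac12-\frac1L,\qquad \sum_j(1+j)^s|A_j|\le L,\qquad \min_{|z|\le1}|A(z)|\ge\frac1L,\qquad \E|\zeta_1|^p\le L .
\]
The memory is short if $d=0$ and long if $d>0$. We write $B$ for the back-shift operator and $\nabla=1-B$. The Fisher information $J\in[1,\infty]$ of the innovations is defined by
\begin{equation}\label{J}
1/J=\inf\{\E h(\zeta_1)^2:\ h\in C_c^\infty(\mathbb R),\ \E h'(\zeta_1)=1\}.
\end{equation}
It is finite exactly when $\zeta_1$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral (Huber \cite{Huber}, Section 4.4). We have $J=1$ only for the normal law.

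A \emph{design} $D=(b,w,h,q)$ consists of functions $b,w\in C_c^\infty(0,1)$ with $\int b=1$ and $\int w=0$, a function $h\in C_c^\infty(\mathbb R)$, and a real polynomial $q$. Put
\begin{equation}\label{SD}
S_{n,D}=n^{-1/2-d}\sum_tb(t/n)(X_t-\mu)+n^{-1/2}\sum_tw(t/n)\,h\big(q(B)\nabla X_t\big).
\end{equation}
The second sum does not involve $\mu$. Since $\int w=0$, its expectation is smaller than every power of $n$, whatever the law of the data. It can therefore serve as a control variate for the first sum. Designs form a separable metric space under the supremum norm for $b$ and $w$, the $C^2$ norm for $h$, and the $\ell^1$ norm for the coefficients of $q$. We fix a dense sequence $D_1,D_2,\dots$.

In the first sum of (\ref{SD}), the weight of $\zeta_j$ is nearly proportional to $I^db(j/n)$, where
\[
I^db(x)=\frac1{\Gamma(d)}\int_x^\infty(y-x)^{d-1}b(y)\,dy,\qquad I^0b=b .
\]
Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ onto the functions that vanish outside $(0,1)$ and have integral zero. A good control variate divides the variance due to the component $\Pi I^db$ by $J$. This leads to the quadratic form
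\[
Q(v)=\|v-\Pi v\|^2+J^{-1}\|\Pi v\|^2,\qquad v\in L^2(\mathbb R).
\]
For $J<\infty$, define $\omega\ge0$ by $\sinh\pi\omega=\sqrt{J-1}\,\sin\pi d$, and let
\begin{equation}\label{V}
V(d,J)=\frac{\Gamma(1-2d)\Gamma(2-2d)}{\Gamma(1-d)^2}\ \prod_{j=1}^\infty\frac{1+\omega^2/(j+1-d)^2}{1+\omega^2/(j+d)^2}.
\end{equation}
Thus $V(0,J)=1$. For $d>0$ the $j$th factor decreases strictly to $(j+d)^2/(j+1-d)^2$ as $J\to\infty$, so $V(d,J)$ decreases strictly to zero. We define $V(d,\infty)$ as the limit in both cases.

\begin{proposition}\label{variational}
For $0\le d<1/2$ and $1\le J\le\infty$,
\[
V(d,J)=\inf\Big\{Q(I^db):\ b\in C_c^\infty(0,1),\ \int b=1\Big\}.
\]
\end{proposition}

\begin{proposition}\label{designs}
For every process in $\cP(1,4,L)$,
\[
\inf_{i}\ \limsup_{n\to\infty}\E S_{n,D_i}^2\le A(1)^2V(d,J).
\]
\end{proposition}

To correct the law of (\ref{SD}) we shall need its cumulants. The next lemma recovers cumulants from differenced variables.

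\begin{lemma}\label{cumulants}
For each $r\ge2$ there are an integer $r_1\ge3r$ and maps $\Psi_2,\dots,\Psi_r$ with the following property. Let $(U_j)$ be a centered, stationary, $(r+1)$-dependent sequence in $\mathbb R^2$ with all moments finite. Let $\mathbf m$ be the vector of the mixed moments of order at most $r$ of $(\nabla^rU_0,\dots,\nabla^rU_{r_1})$. Then, for every square summable sequence $\phi=(\phi_j)$ in $\mathbb R^2$, the $\nu$th cumulant of $\sum_j\phi_j\cdot U_j$ equals $\Psi_\nu(\phi,\mathbf m)$. Each $\Psi_\nu$ is a polynomial of degree at most $r$ in $\mathbf m$, whose coefficients are bounded $\nu$-linear forms on $\ell^2$ evaluated at $(\phi,\dots,\phi)$.
\end{lemma}

\subsection{The Randomization Scheme}\label{scheme}
We call the following the correction scheme \CS. It depends on an integer $k\ge4$, and it uses the designs $D_1,\dots,D_k$. Dependence on the design is suppressed in the notation. Put
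\[
r=100k^2,\quad K=\lfloor n^{1/k}\rfloor,\quad m=\lfloor n/K\rfloor,\quad N=\lfloor K^{1/4}\rfloor,\quad M_l(B)=\frac1l\sum_{j=0}^{l-1}B^j,
\]
and, for complex $z$ with $|z|\le1$,
\[
Y_t=h\big(q(B)(1-M_K(B))^r\nabla X_t\big),\qquad F_z(B)=\sqrt m\,(1-B)^z(1-B^m)^rM_m(B)^r .
\]
Let $F_z^*$ be the polynomial of degree at most $Nm$ that agrees with $F_z$ below degree $Nm$ and satisfies $F_z^*(1)=0$. Define
\[
W_j(z)=\big(F_z^*(B)X_{jm},\ F_0(B)Y_{jm}\big),\qquad H_j=F_0(B)X_{jm},
\]
and let $H_j'$ be $H_j$ with $2m$ in place of $m$ in the filter. None of these depends on $\mu$.

A \emph{window} is a set of $N^2$ consecutive indices $j$. The number of windows used below depends only on $k$. They are placed so that the points $jm/n$ lie in $(0,1)$, to the right of the supports of all the functions $b$ and $w$ in use. Gaps of at least $N^2$ indices separate them from these supports and from one another. There is room for this when $n$ is large. Let $\upsilon_0,\dots,\upsilon_k$ be uniform on $[0,1]$, independent of each other and of the data.

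\medskip\noindent
\emph{(i) Memory.} Summing over one window, let
\[
\delta=\tfrac12\log_2\Big(\sum H_j'^2\Big/\sum H_j^2\Big)+\upsilon_0\log^{-4}n .
\]

\noindent
\emph{(ii) Weights.} For each design put $\beta_t=nb(t/n)/\sum_ub(u/n)$ and
\begin{align*}
\tilde\mu&=n^{-1}\sum_t\beta_tX_t+n^{\delta-1}\sum_tw(t/n)Y_t,\\
v_z(\lambda)&=n^{-1/2}\sum_te^{\ii t\lambda}\big(n^{-\delta}(1-e^{-\ii\lambda})^{-z}\beta_t,\ w(t/n)\big),\\
\phi_j(z)&=\frac1{2\pi}\int_{|x|\le K^{-1/2}}\frac{v_z(x/m)\,e^{-\ii jx}}{\sqrt m\,M_m(e^{-\ii x/m})^r}\,dx .
\end{align*}

\noindent
\emph{(iii) Cumulants.} On a window, let $\hat{\mathbf m}(z)$ be the vector of the averages of the monomials of degree at most $r$ in the coordinates of $(W_j(z),\dots,W_{j+r_1}(z))$. Let $\hat g(z)$ be the entry corresponding to the product of the first coordinates of $W_j(z)$ and $W_{j+3r}(z)$. Using $2r+2$ fresh windows, define for $2\le\nu\le r$
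\begin{equation}\label{kappahat}
\hat\kappa_\nu=\mathrm{Re}\,\frac1{2\pi\ii}\oint_{|z-\delta|=\log^{-3}n}\hat\Psi_\nu(z)\,\frac{\hat g'_{r+1}(z)}{\hat g_0(z)}\sum_{l=0}^r\prod_{i=1}^l\Big(1-\frac{\hat g_i(z)}{\hat g_0(z)}\Big)\,dz .
\end{equation}
Here $\hat g_0,\dots,\hat g_{r+1}$ come from distinct windows. The function $\hat\Psi_\nu(z)$ is $\Psi_\nu(\phi(z),\hat{\mathbf m}(z))$, with the factors of each monomial in $\hat{\mathbf m}$ taken from distinct windows among the remaining $r$. Carry this out $r+1$ times on fresh windows, obtaining $\hat\kappa_\nu^{(0)},\dots,\hat\kappa_\nu^{(r)}$ for every design.

\medskip\noindent
\emph{(iv) Selection.} Select the design $D_i$ that minimizes $\hat\kappa_2^{(0)}+\upsilon_i/k$, and write $\tilde V$ for its value of $\hat\kappa_2^{(0)}$.

\medskip\noindent
\emph{(v) Correction.} For the selected design, define a real function $\psi$ by
\[
\int e^{\ii tx}\psi(x)\,dx=e^{-t^2/(2k)}\sum_{l=0}^r\frac{(-1)^l}{l!}\Theta_1(t)\cdots\Theta_l(t),\qquad
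\Theta_l(t)=\frac{\tilde Vt^2}2+\sum_{\nu=2}^r\hat\kappa_\nu^{(l)}\frac{(\ii t)^\nu}{\nu!}.
\]
It is a normal density times a polynomial, and $\int\psi=1$. Draw $\xi$ from the density proportional to $\max(\psi,0)$, and put
\begin{equation}\label{pivot}
\hat\mu_n=\tilde\mu+n^{\delta-1/2}\xi,\qquad \hat\sigma_n^2=n^{2\delta-1}(\tilde V+1/k),\qquad G_n=(\hat\mu_n-\mu)/\hat\sigma_n .
\end{equation}
If some expression is undefined, or if $\tilde V+1/k\le0$, put $(\hat\mu_n,\hat\sigma_n)=(\bar X_n,1)$.

\medskip
We run \CS\ with $k=k_n$, a deterministic sequence that tends to infinity slowly. It is fixed once and for all in Section \ref{proofs}, and it does not depend on $s$, $p$, $L$ or the process. All probabilities below include the auxiliary randomization.

\section{The effect of scheme \CS\ on the error of the CLT}\label{error}
Let $\Phi$ be the standard normal distribution function, and put
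\[
\gamma=\min(s,\ p/2-1).
\]

\begin{theorem}\label{accuracy}
For all $s\ge1$, $p\ge4$, $L\ge2$ and $\varepsilon>0$, the pivot (\ref{pivot}) satisfies
\[
\sup_{P\in\cP(s,p,L)}\ \sup_{x\in\mathbb R}\big|P(G_n\le x)-\Phi(x)\big|=O(n^{-\gamma+\varepsilon}).
\]
\end{theorem}

The innovations may be lattice, and the exponent does not deteriorate with $d$. For a stationary invertible FARIMA process with $d\ge0$ whose innovations have all moments, the error is smaller than every power of $n$.

The exponent cannot be improved by any pivot whose intervals have at most the classical length for normal white noise. By Theorem \ref{attain} below, $G_n$ is such a pivot.

\begin{theorem}\label{accuracylower}
Let $s\ge1$ and $p\ge4$, and let $L$ be large enough in terms of $s$ and $p$. Let $\check\mu_n$ and $\check\sigma_n>0$ be any statistics, possibly randomized, such that $\sqrt n\,\check\sigma_n\le1+o_P(1)$ when the $X_t$ are i.i.d. standard normal. Then
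\[
\liminf_{n\to\infty}\ n^\gamma\sup_{P\in\cP(s,p,L)}\ \sup_x\Big|P\Big(\frac{\check\mu_n-\mu}{\check\sigma_n}\le x\Big)-\Phi(x)\Big|>0 .
\]
\end{theorem}

\begin{remark}
Theorem \ref{accuracylower} is a minimax statement over the whole class, and its proof uses members with $d=0$. It concerns the distribution function of the pivot, that is, one-sided confidence bounds. We make no optimality claim for the total coverage of two-sided intervals, where the errors of the two tails may cancel.
\end{remark}

\section{Randomized confidence intervals}\label{length}
Let $0<\alpha<1$ and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. By Theorem \ref{accuracy}, the interval
\begin{equation}\label{interval}
I_n=[\hat\mu_n-z_{\alpha/2}\hat\sigma_n,\ \hat\mu_n+z_{\alpha/2}\hat\sigma_n]
\end{equation}
misses $\mu$ on each side with probability $\alpha/2+O(n^{-\gamma+\varepsilon})$, uniformly over $\cP(s,p,L)$. We write $|I_n|$ for its length.

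\begin{theorem}\label{attain}
For every process in any of the classes $\cP(s,p,L)$, with $1\le J\le\infty$,
\[
n^{1/2-d}|I_n|\le2z_{\alpha/2}A(1)\sqrt{V(d,J)}+o_P(1).
\]
\end{theorem}

When $J$ is finite, no uniformly valid interval has a smaller asymptotic length, even at a single process.

\begin{theorem}\label{lengthlower}
Let $P\in\cP(s,p,L)$ have $J<\infty$. Let $\check I_n$ be any intervals, possibly randomized, with
\[
\liminf_{n\to\infty}\ \inf_{P'\in\cP(s,p,2L)}P'(\mu\in\check I_n)\ge1-\alpha .
\]
If $P(n^{1/2-d}|\check I_n|\le c)\to1$, then $c\ge2z_{\alpha/2}A(1)\sqrt{V(d,J)}$.
\end{theorem}

\begin{remark}
The proof of Theorem \ref{lengthlower} perturbs only $\mu$ and the law of the innovations, including their scale. Knowing $d$, and knowing $A$ up to a constant factor, would therefore not lower the bound.
\end{remark}

\section{Comparison to classical and randomly weighted confidence intervals}\label{comparison}
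The variance of the BLUE is asymptotic to $A(1)^2V(d,1)n^{2d-1}$ (Adenstedt \cite{Ad}), and that of $\bar X_n$ is at least as large. Let $I_n^{\rm lin}$ be the normal interval based on either estimator and its true variance. Theorem \ref{attain} and (\ref{V}) give the following.

\begin{corollary}\label{shorter}
For a process in $\cP(s,p,L)$ with $d>0$ and non-normal innovations,
\[
|I_n|/|I_n^{\rm lin}|\le\sqrt{V(d,J)/V(d,1)}+o_P(1),\qquad\text{and}\qquad V(d,J)<V(d,1).
\]
If $J=\infty$, as for discrete, uniform or exponential innovations, then $|I_n|/|I_n^{\rm lin}|\to0$ in probability.
\end{corollary}

The simulations in \cite{NO} use standardized lognormal innovations, for which $J=2e^3(e-1)\approx69$. The ratio $V(d,J)/V(d,1)$ is then about $0.79$ at $d=0.2$ and $0.90$ at $d=0.4$. For the models simulated there, the coverage error of $I_n$ is smaller than every power of $n$. The Edgeworth expansion in \cite{NO} assumes exponentially decaying coefficients and five moments. If such a filter is also invertible, Theorem \ref{accuracy} gives the error $n^{-3/2+o(1)}$ for a fully Studentized pivot.

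\begin{remark}
These results are asymptotic. The constants in \CS\ are chosen to keep the proofs simple, and we claim nothing about samples of the sizes simulated in \cite{NO}. We do not determine the shortest possible length when $J=\infty$.
\end{remark}

\section{Proofs}\label{proofs}
For a sequence, or for the coefficients of a filter, $|\cdot|_q$ is the $\ell^q$ norm. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. We begin with two tools.

Let $R_t=R(\zeta_t,\zeta_{t-1},\dots)$ be square integrable, and let a dagger indicate that $\zeta_0$ has been replaced by an independent copy. Decomposing $R_t$ into martingale differences, as in Wu \cite{Wu}, gives
\begin{equation}\label{wu}
\Big\|\sum_tc_t(R_t-\E R_t)\Big\|_2\le|c|_2\,\Omega(R),\qquad \Omega(R):=\sum_{l\ge0}\big\|\E(R_l-R_l^\dagger\mid\zeta_0,\zeta_{-1},\dots)\big\|_2 .
\end{equation}
For $h\in C_c^\infty(\mathbb R)$ and summable filters $\rho,\tilde\rho$,
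\begin{equation}\label{perturb}
\begin{gathered}
\Omega\big(h(\rho(B)\zeta)\big)\le2|\rho|_1\sup|h'|,\\
\Omega\big(h(\rho(B)\zeta)-h(\tilde\rho(B)\zeta)\big)\le C(1+|\rho|_1)|\rho-\tilde\rho|_1,
\end{gathered}
\end{equation}
where $C$ depends on the $C^2$ norm of $h$ and on $\|\zeta_1\|_4$. The first bound is immediate. For the second, the derivative of the $l$th variable with respect to $\zeta_0$ is bounded by $|\rho_l-\tilde\rho_l|\sup|h'|+|\rho_l|\sup|h''|\,|(\rho-\tilde\rho)(B)\zeta_l|$. Integrate this from $\zeta_0^\dagger$ to $\zeta_0$ and use H\"older's inequality.

Next let $b$ be supported by $(0,1]$ and constant on the \emph{cells} $((t-1)/n,t/n]$. The function
\[
\mathcal A_nb(x)=\frac1{A(1)n^d}\sum_{l\ge0}a_l\,b(x+l/n)
\]
is constant on cells, and $\sum_tb(t/n)(X_t-\mu)=A(1)n^d\sum_j\mathcal A_nb(j/n)\zeta_j$. With $\hat b(y)=\int e^{\ii xy}b(x)\,dx$,
\begin{equation}\label{fourier}
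\widehat{\mathcal A_nb}(y)=\frac{a(e^{-\ii y/n})}{A(1)n^d}\,\hat b(y),\qquad \widehat{I^db}(y)=(\ii y)^{-d}\,\hat b(y).
\end{equation}
The first multiplier converges to the second at every $y\ne0$.

\subsection*{Proof of Proposition \ref{variational}}
Since infima commute, we may assume $J<\infty$. Let $\mathcal V$ be the set of real $v\in L^2(\mathbb R)$ that vanish on $(1,\infty)$ and satisfy
\begin{equation}\label{past}
v(-y)=\frac{\sin\pi d}\pi\int_0^1\frac{(y/x)^d}{x+y}\,v(x)\,dx,\qquad y>0 .
\end{equation}
Kernels of this form are familiar from the prediction of fractional Brownian motion \cite{GN}. The Mellin transform $\tilde v(z)=\int_0^1x^{z-1/2}v(x)\,dx$ maps $L^2(0,1)$ isometrically onto the Hardy space of the right half-plane. The reproducing kernel of that space at positive points $x,y$ is $1/(x+y)$. The operator in (\ref{past}) is a Mellin convolution, with the bounded symbol $\sin\pi d/\cos\pi(d+\ii y)$ at $z=\ii y$. Hence $\mathcal V$ is closed, and restriction to $(0,1)$ is an isomorphism of $\mathcal V$ onto $L^2(0,1)$.

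Put $\Lambda(v)=\tilde v(1/2-d)/\Gamma(1-d)$. For bounded $b$ supported by $[0,1]$,
\begin{equation}\label{inV}
I^db\in\mathcal V\qquad\text{and}\qquad\Lambda(I^db)=\int b .
\end{equation}
This is trivial for $d=0$. For $d>0$ it follows from Fubini's theorem and the beta integrals
\[
\int_0^t\frac{(t-x)^{d-1}x^{-d}}{x+y}\,dx=\frac{\pi\,y^{-d}(t+y)^{d-1}}{\sin\pi d},\qquad\int_0^t(t-x)^{d-1}x^{-d}dx=\Gamma(d)\Gamma(1-d).
\]
The functions $I^db$ with $b\in C_c^\infty(0,1)$ are dense in $\mathcal V$, because Abel's integral operator is injective on $L^2(0,1)$. The infimum in the proposition therefore equals
\begin{equation}\label{Vstar}
V^*=\min\{Q(v):\ v\in\mathcal V,\ \Lambda(v)=1\}.
\end{equation}
For $d=0$ this is $1$. Let $d>0$ and $c=1-1/J$. For $v\in\mathcal V$,
\[
Q(v)=c\,\tilde v(1/2)^2+\frac1{2\pi}\int\Big(\frac1J+\frac{\sin^2\pi d}{|\cos\pi(d+\ii y)|^2}\Big)|\tilde v(\ii y)|^2dy .
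\]
The weight equals $\cosh\pi(y+\omega)\cosh\pi(y-\omega)/(J|\cos\pi(d+\ii y)|^2)$. By the reflection formula it has the Wiener--Hopf factorization $|\Xi(\ii y)|^2$, where
\[
\Xi(z)=\frac{\Gamma(\frac12+d+z)\,\Gamma(\frac12-d+z)}{\sqrt J\,\Gamma(\frac12+\ii\omega+z)\,\Gamma(\frac12-\ii\omega+z)} .
\]
By Stirling's formula, $\Xi$ and $1/\Xi$ are bounded and analytic in the right half-plane. The integral term in $Q$ is thus a squared Hilbert norm with reproducing kernel $\mathcal K(x,y)=1/((x+y)\Xi(x)\Xi(y))$. The formula for a rank one perturbation gives, with $x=1/2-d$,
\[
\frac{\Gamma(1-d)^2}{V^*}=\mathcal K(x,x)-\frac{c\,\mathcal K(x,\frac12)^2}{1+c\,\mathcal K(\frac12,\frac12)} .
\]
From $\Gamma(1+d)\Gamma(1-d)=\pi d/\sin\pi d$ and $|\Gamma(1+\ii\omega)|^2=\pi\omega/\sinh\pi\omega$ we get $c\,\mathcal K(\frac12,\frac12)=\omega^2/d^2$. Also $\mathcal K(x,\frac12)^2=\mathcal K(x,x)\mathcal K(\frac12,\frac12)(1-2d)/(1-d)^2$. Hence
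\[
\frac{\Gamma(1-d)^2}{V^*}=\frac{J\,|\Gamma(1-d+\ii\omega)|^4}{\Gamma(1-2d)\Gamma(2-2d)}\cdot\frac{d^2((1-d)^2+\omega^2)}{(1-d)^2(d^2+\omega^2)} .
\]
Finally,
\[
J=\frac{|\sin\pi(d+\ii\omega)|^2}{\sin^2\pi d}=\frac{\Gamma(d)^2\Gamma(1-d)^2}{|\Gamma(d+\ii\omega)\Gamma(1-d+\ii\omega)|^2},
\]
so that
\[
V^*=\frac{\Gamma(1-2d)\Gamma(2-2d)}{\Gamma(1-d)^2}\left|\frac{\Gamma(2-d)\,\Gamma(1+d+\ii\omega)}{\Gamma(1+d)\,\Gamma(2-d+\ii\omega)}\right|^2 .
\]
This is (\ref{V}), because $\Gamma(x)^2/|\Gamma(x+\ii\omega)|^2=\prod_{j\ge0}(1+\omega^2/(x+j)^2)$. $\square$

\subsection*{Proof of Proposition \ref{designs}}
For $b\in C_c^\infty(0,1)$ let $b_n(x)=b(\lceil nx\rceil/n)$, so that $|\hat b_n(y)|\le C/(1+|y|)$. Then $\mathcal A_nb_n\to I^db$ in $L^2$. Indeed, in (\ref{fourier}) dominated convergence applies on $|y|\le\pi n$, and the remaining frequencies contribute $O(1/n)$ to the squared norm. Together with (\ref{wu}), (\ref{perturb}) and $\|I^db\|\le C\sup|b|$, this shows that $\limsup_n\|S_{n,D}\|_2$ is continuous in $D$. We may therefore take the infimum over all designs.

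Fix $b$, and fix $h$ with $\E h'(\zeta_1)=1$. Write $q(B)\nabla X_t=\zeta_t+e_t$, where $e_t=\epsilon(B)\zeta_t$. We claim that $q$ can be chosen with $|\epsilon|_1\le2$ and $|\epsilon|_2$ arbitrarily small. For $0<\theta<1$, the function $(1-\theta z)^{d-1}/A(z)$ has summable coefficients by Wiener's lemma. Using it in place of $q$ gives
\[
1+\epsilon(z)=(1-u(z))^{1-d},\qquad u(z)=(1-\theta)z/(1-\theta z).
\]
Here $-\epsilon$ is a mixture of positive powers of the probability generating function $u$. So $|\epsilon|_1=1$ and $|\epsilon|_2^2\le|\epsilon|_\infty\le1-\theta$. Approximation by polynomials in $\ell^1$ proves the claim.

Let $R_t=h(\zeta_t+e_t)-h(\zeta_t)-e_t$. Then $\|R_0\|_2\le C|\epsilon|_2$, and for $l\ge1$,
\[
R_l-R_l^\dagger=\epsilon_l(\zeta_0-\zeta_0^\dagger)\big(h'(\zeta_l)-1+O(|e_l|+|e_l^\dagger|)\big).
\]
The term containing $h'(\zeta_l)-1$ has zero conditional mean in (\ref{wu}), and $\|e_l\|_4\le C|\epsilon|_2$. Hence $\Omega(R)\le C|\epsilon|_2$, with $C$ independent of $q$. Moreover, summation by parts shows that $n^{-1/2}\sum_tw(t/n)\,q(B)\nabla X_t\to0$ in $L^2$. In (\ref{SD}) we may thus replace $h(q(B)\nabla X_t)$ by $h(\zeta_t)-\E h(\zeta_t)-\zeta_t$, with an $L^2$ error whose upper limit is $O(|\epsilon|_2)$.

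Put $v=I^db$ and $w=A(1)w_0$. After this replacement, the second moment of (\ref{SD}) tends to
\[
A(1)^2\int\E\Big((v-w_0)(x)\,\zeta_1+w_0(x)\big(h(\zeta_1)-\E h(\zeta_1)\big)\Big)^2dx .
\]
As $w_0\to\Pi v$ in $L^2$, this tends to $A(1)^2\big(\|v-\Pi v\|^2+\mathrm{Var}(h(\zeta_1))\|\Pi v\|^2\big)$. Now optimize over $h$ by (\ref{J}), and over $b$ by Proposition \ref{variational}. $\square$

\subsection*{Proof of Lemma \ref{cumulants}}
With superscripts denoting coordinates, the $\nu$th cumulant is
\[
\sum\mathrm{cum}\big(U_{l_1}^{e_1},\dots,U_{l_\nu}^{e_\nu}\big)\sum_j\phi^{e_1}_{j+l_1}\cdots\phi^{e_\nu}_{j+l_\nu}.
\]
The outer sum is over $e_i\in\{1,2\}$, $l_1=0$ and $|l_i|\le r(r+1)$. The inner sums come from bounded $\nu$-linear forms on $\ell^2$. It remains to express the joint cumulants through $\mathbf m$.

Let $c(x)=\sum c_ix^i=(1-xM_{5^r}(x))^r$. Then $c_0=1$ and $|c-1|_2\le2^r5^{-r/2}<1$, so $\sum_ic_i^\nu\ne0$ for all $\nu\ge2$. Put $\tilde U_l=\sum_ic_iU_{l-4r^2i}$. As $l$ ranges over $|l|\le r(r+1)$, the families corresponding to different $i$ are independent. Each of the above joint cumulants of $U$ therefore equals that of $\tilde U$ divided by $\sum_ic_i^\nu$. Since $c(x^{4r^2})$ is divisible by $(1-x)^r$, the $\tilde U_l$ are fixed finite linear combinations of the $\nabla^rU_j$. Their joint cumulants are thus fixed polynomials of degree at most $r$ in $\mathbf m$, if $r_1$ is large enough. $\square$

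\subsection*{Proof of Theorems \ref{accuracy} and \ref{attain}}
Until the last step, $k$ is fixed and $s,p,L\le k$. Constants, and the meaning of ``large $n$'', depend only on $k$. We call a quantity \emph{negligible} if it is $O(n^{-k})$. Note that $K^{-r/20}=O(n^{-5k})$.

\medskip\noindent
\emph{Step 1: Replacing the inputs.} Let $\mathbb D=\{z:|z-d|\le1/\log n\}$. The \emph{inputs} are the variables $m^{-d}H_j$ and $m^{-d}H_j'$ and the functions $W_j$ on $\mathbb D$, for $j$ in the windows, together with
\[
S^X=n^{-1/2-d}\sum_t\beta_t(X_t-\mu),\qquad S^Y=n^{-1/2}\sum_tw(t/n)Y_t ,
\]
all taken for each of the $k$ designs. There are $O(K^{1/2})$ inputs. When $|\delta-d|\le2\log^{-4}n$ and the scheme is well defined,
\begin{equation}\label{Gform}
G_n=\frac{S+\xi}{(\tilde V+1/k)^{1/2}},\qquad S=n^{d-\delta}S^X+S^Y,
\end{equation}
is a function of the inputs and the auxiliary randomness.

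We have $F_z(B)=m^{r+1/2}(1-B)^{z+r}M_m(B)^{2r}$, and the coefficients of $(1-B)^{z+r}$ are $O(l^{-1-r-\mathrm{Re}\,z})$. Hence $|F_z-F_z^*|_1\le Cn^2N^{-r}$ is negligible, and $F_0^*=F_0$. For $|z-d|\le2/\log n$, the transfer functions of $F_{z-d}$ and of $m^{-d}F_{-d}$ are bounded on $[-\pi,\pi]$ by
\begin{equation}\label{transfer}
C\sqrt m\,\min\big(m|\lambda|,\ 1/(m|\lambda|)\big)^{r-1}.
\end{equation}
These filters therefore have $\ell^2$ norm $O(1)$ and $\ell^\infty$ norm $O(m^{-1/2})$.

Next, $Y_t=h(\rho(B)\zeta_t)$ with $\rho(z)=q(z)(1-M_K(z))^r(1-z)^{1-d}A(z)$ and $|\rho|_1\le C$. The polynomial $(1-M_K(z))^r$ is $(1-z)^r$ times a polynomial of degree at most $rK$ and $\ell^1$ norm at most $K^r$. So the coefficients of $\rho/A$ beyond degree $m/2$ have $\ell^1$ norm $O((K/m)^r)$, which is negligible. If $A^\circ$ and $\rho^\circ$ are $A$ and $\rho$ truncated at degree $m$, it follows that
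\begin{equation}\label{tails}
|A-A^\circ|_1+|\rho-\rho^\circ|_1\le Cm^{-s}.
\end{equation}

Let $\zeta_t^\circ$ be $\zeta_t1(|\zeta_t|\le\sqrt m)$ minus its mean, and put $Z_t^\circ=A^\circ(B)\zeta_t^\circ$ and $Y_t^\circ=h(\rho^\circ(B)\zeta_t^\circ)$. We define \emph{ideal inputs} by
\[
W_j^\circ(z)=\big(F^*_{z-d}(B)Z^\circ_{jm},\ F_0(B)Y^\circ_{jm}\big),\qquad H_j^\circ=F^*_{-d}(B)Z^\circ_{jm},
\]
and likewise for $H_j'$. In $S^Y$ we replace $Y_t$ by $Y_t^\circ-\E Y_t^\circ$. In $S^X$ we replace $A$ by $A^\circ$, and we replace $\zeta_t$ by $\zeta_t^\circ$ for $t\ge1$ only.

Let $\Delta$ be the sum of the distances between the real and the ideal inputs, using the supremum over $\mathbb D$ for functions. We claim that
\begin{equation}\label{Delta}
\E\min(\Delta,1)\le CKm^{-\gamma}.
\end{equation}
First truncate the filters and keep the innovations. Note that $F_z(B)(X_t-\mu)=F_{z-d}(B)A(B)\zeta_t$, that $F_0(1)=0$, and that $\sum_tw(t/n)$ is negligible. By (\ref{wu}), (\ref{perturb}), (\ref{transfer}) and (\ref{tails}), each input changes by $O(m^{-s})$ in $L^2$. Suprema over $\mathbb D$ are controlled, here and below, by Cauchy's formula on the circle $|z-d|=2/\log n$. After this truncation, only $S^X$ involves innovations with $t\le0$.

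Now, outside an event of probability $Lnm^{-p/2}\le CKm^{1-p/2}$, we have $|\zeta_t-\zeta_t^\circ|\le Lm^{(1-p)/2}$ for all $1\le t\le n$. Each input is Lipschitz in each $\zeta_t$, with constants $c_t$ such that $\sum c_t^2\le C$. Off that event it thus changes by at most $C\sqrt n\,m^{(1-p)/2}\le CK^{1/2}m^{1-p/2}$. This proves (\ref{Delta}).

In Steps 2--5 we run the scheme on the ideal inputs.

\medskip\noindent
\emph{Step 2: Independence and concentration.} The ideal inputs with index $j$ depend only on the $\zeta_t$ with $(j-N-1)m\le t\le jm$. Hence the windows are independent of each other and of the sums $S^X,S^Y$ of all designs. The vectors
\[
U_j=\sqrt m\,M_m(B)^r\big(Z^\circ_{jm},\ Y^\circ_{jm}-\E Y_0^\circ\big)
\]
are stationary and $(r+1)$-dependent, and $W_j^\circ(d)=\nabla^rU_j$, with differences taken in $j$.

The variables $U_j$ and $W_j^\circ(z)$, and the ideal versions of $m^{-d}H_j$ and $m^{-d}H_j'$, are centered. They are Lipschitz in each $\zeta_t^\circ$, with constants satisfying $c_t\le Cm^{-1/2}$ and $\sum c_t^2\le C$. Since $|\zeta_t^\circ|\le2\sqrt m$, their Doob martingales have bounded increments and bounded total conditional variance. Each such variable $T$ therefore satisfies
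\begin{equation}\label{expmoment}
\E e^{|T|}\le C .
\end{equation}
Let $\mathbf m(z)$ and $g(z)$ be the expectations of $\hat{\mathbf m}(z)$ and $\hat g(z)$. They are analytic and bounded for $|z-d|\le2/\log n$. A window average has about $N^2$ terms, which are $O(N)$-dependent. By Rosenthal's inequality it deviates from its mean by $O(N^{-1/2})=O(K^{-1/8})$ in every $L^q$.

Call a window \emph{good} if its inputs are bounded by $\log^2n$, and if $\hat{\mathbf m}$ and the averages of $m^{-2d}H_j^2$ and $m^{-2d}H_j'^2$ are within $K^{-1/10}$ of their means, uniformly on $\mathbb D$. A window fails to be good with probability smaller than every power of $n$. We condition on all windows being good. This preserves the independence noted above, and it changes the expectations of window averages by less than every power of $n$.

Substituting $x=m\lambda$ in the spectral integral gives, for the real data,
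\[
\E(m^{-d}H_j)^2=\frac{A(1)^2}{2\pi}\int_{\mathbb R}|x|^{-2d-2r}|1-e^{\ii x}|^{4r}dx+O(1/m).
\]
For $H_j'$ the main term is $4^d$ times as large. Since $\|\zeta_1-\zeta_1^\circ\|_2\le Cm^{-1/2}$, the same formulas hold for the ideal variables with error $O(m^{-1/2})$. Consequently $|\delta-d|\le2\log^{-4}n$. From now on we also condition on $\delta$.

\medskip\noindent
\emph{Step 3: The cumulant estimates.} Since $b$ and $w$ are smooth, for $z\in\mathbb D$, $|\lambda|\le\pi$ and every $l$,
\[
|v_z(\lambda)|\le C_l\sqrt n\,\big(1+(n|\lambda|)^{-\mathrm{Re}\,z}\big)(1+n|\lambda|)^{-l}.
\]
By Parseval's identity and the Cauchy--Schwarz inequality, $\phi(z)$ is analytic on $\mathbb D$ with values in $\ell^2$, and
\begin{equation}\label{phibounds}
|\phi(z)|_2\le C,\qquad|\phi(z)|_\infty\le CK^{-1/4}.
\end{equation}
Let $S^\circ=\sum_j\phi_j(d)\cdot U_j$, and let $\kappa_\nu$ be its cumulants. Lemma \ref{cumulants} gives $\kappa_\nu=\Psi_\nu(\phi(d),\mathbf m(d))$ for $2\le\nu\le r$.

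The sequence $W_j^\circ(d)$ is $(2r+1)$-dependent, so $g(d)=0$. We show that $|g'(d)|\ge c>0$. The spectral density of $Z^\circ$, multiplied by $2\pi$, is $A(1)^2+O(|\lambda|+1/m)$. Hence, by (\ref{transfer}),
\[
g'(d)=\frac{A(1)^2m}{2\pi}\int_{-\pi}^\pi2\log|1-e^{\ii\lambda}|\ |1-e^{\ii m\lambda}|^{2r}\,|M_m(e^{\ii\lambda})|^{2r}e^{3\ii rm\lambda}\,d\lambda+o(1).
\]
Now $2\log|1-e^{\ii\lambda}|=-\sum_{l\ne0}e^{\ii l\lambda}/|l|$, and $|M_m|^{2r}$ is the characteristic function of a law on $[-rm,rm]$. Up to sign, the main term is thus $A(1)^2m$ times an average of differences of order $2r$ and step $m$ of the function $1/x$, all taken within $[rm,5rm]$. Each such difference is at least $(2r)!\,(5r)^{-2r-1}/m$, which proves the claim.

Cauchy's estimate gives $|g''|\le C\log^2n$ on $\mathbb D$. So $|g(z)|\ge c|z-d|/2$ for $|z-d|\le2\log^{-3}n$, and the residue theorem yields
\begin{equation}\label{residue}
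\kappa_\nu=\frac1{2\pi\ii}\oint_{|z-\delta|=\log^{-3}n}\Psi_\nu(\phi(z),\mathbf m(z))\,\frac{g'(z)}{g(z)}\,dz .
\end{equation}
On the contour, $|g|$ and $|\hat g_0|$ are at least a constant times $\log^{-3}n$, and $|1-g/\hat g_0|\le K^{-1/11}$. Given $\hat g_0$, the factors in (\ref{kappahat}) come from independent windows. Up to an error smaller than every power of $n$, the conditional mean of the integrand in (\ref{kappahat}) is therefore the integrand in (\ref{residue}) times $1-(1-g/\hat g_0)^{r+1}$. We conclude that
\begin{equation}\label{unbiased}
|\hat\kappa_\nu^{(l)}-\kappa_\nu|\le K^{-1/11},\qquad\E\hat\kappa_\nu^{(l)}-\kappa_\nu\ \text{is negligible}.
\end{equation}
The replicates $l=0,\dots,r$ are independent.

\medskip\noindent
\emph{Step 4: The characteristic function of $S$.} Let $S'$ be obtained from the ideal $S$ by replacing $\zeta_t$ with $\zeta_t^\circ$ also for $t\le0$. These innovations enter linearly, with coefficients of bounded $\ell^2$ norm. As $\zeta_1$ and $\zeta_1^\circ$ are centered,
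\[
|\E e^{\ii u\zeta_1}-\E e^{\ii u\zeta_1^\circ}|\le u^2\,\E|\zeta_1-\zeta_1^\circ|(|\zeta_1|+|\zeta_1^\circ|)\le Cu^2m^{1-p/2}.
\]
So $|\E e^{\ii tS}-\E e^{\ii tS'}|\le Ct^2m^{-\gamma}$. Also $\|S-S'\|_2=O(m^{-1/2})$.

Both $S'$ and $S^\circ$ are linear forms in $(Z_t^\circ,Y_t^\circ-\E Y_t^\circ)$. The weights of $S'$ have Fourier transform $v_d(\lambda)$. That of the weights of $S^\circ$ equals $v_d(\lambda)$ on $|\lambda|\le K^{-1/2}/m$, and it vanishes outside the translates of this interval by multiples of $2\pi/m$. At $\lambda+2\pi l/m$, where $1\le|l|\le m/2$, its modulus is
\[
|v_d(\lambda)|\,\Big|\frac{\sin(\lambda/2)}{\sin(\lambda/2+\pi l/m)}\Big|^r\le C|v_d(\lambda)|\,(K^{1/2}|l|)^{-r}.
\]
The $L^2$ norm of $v_d$ outside the central interval is negligible. By (\ref{wu}) and (\ref{perturb}), $\|S'-S^\circ\|_2$ is negligible, and so
\begin{equation}\label{swap}
|\E e^{\ii tS}-\E e^{\ii tS^\circ}|\le C(|t|+t^2)m^{-\gamma}.
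\end{equation}

We expand $\E e^{yS^\circ}$ by the method of Heinrich \cite{Heinrich}. Take a finite section of the series $S^\circ$, and group $r+1$ consecutive terms at a time into centered $1$-dependent variables $T_1,T_2,\dots$. Let $\epsilon_l$ be the largest $|\phi_j(d)|$ in the $l$th group, and put $\eta_l=e^{yT_l}-1$. By (\ref{expmoment}) and (\ref{phibounds}), for complex $y$ with $|y|\le cK^{1/4}$ and $c$ small,
\[
\|\eta_l\|_2\le C|y|\epsilon_l\le1/10,\qquad|\E\eta_l|\le C|y|^2\epsilon_l^2 .
\]
Let $P_l=\E\prod_{i\le l}(1+\eta_i)$, with $P_0=P_{-1}=1$. Then
\[
P_l=P_{l-1}+\sum_{j=1}^l\E(\eta_l\cdots\eta_{l-j+1})P_{l-j-1}.
\]
The Cauchy--Schwarz inequality between the odd and the even factors gives $|\E(\eta_l\cdots\eta_{l-j+1})|\le\|\eta_l\|_2\cdots\|\eta_{l-j+1}\|_2$. It follows by induction that $P_l\ne0$ and
\[
|P_l/P_{l-1}-1|\le2|\E\eta_l|+5\|\eta_l\|_2\|\eta_{l-1}\|_2\le1/2,
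\]
where $\eta_0=0$. The cumulant generating function is therefore analytic and bounded by $C|y|^2$ for $|y|\le cK^{1/4}$. Apply Cauchy's estimates, and then pass to the full series, which converges in every $L^q$. We obtain $|\kappa_\nu|\le CK^{-1/4}$ for $3\le\nu\le r$, and
\begin{equation}\label{cf}
\E e^{\ii tS^\circ}=\exp\Big(\sum_{\nu=2}^r\kappa_\nu\frac{(\ii t)^\nu}{\nu!}+O(t^2n^{-k})\Big),\qquad|t|\le\log n .
\end{equation}
In particular, $\E(S^\circ)^4\le C$.

\medskip\noindent
\emph{Step 5: The ideal pivot.} Condition also on replicate $0$ and on the selected design. Then $S$ keeps its law and is independent of $\xi$, and $\tilde V\ge-K^{-1/11}$. By (\ref{unbiased}) and Step 4, the coefficients of each $\Theta_l$ are $O(K^{-1/11})$. Thus $\psi$ is the $N(0,1/k)$ density times $1+O(K^{-1/11})(1+|x|)^{r^2}$, and its negative part has negligible mass.

Average over the independent replicates $1,\dots,r$, using (\ref{unbiased}). The law of $\xi$ then differs negligibly, in total variation, from the signed measure with Fourier transform
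\[
\bar\psi(t)=e^{-t^2/(2k)}\sum_{l=0}^r\frac{(-\Theta(t))^l}{l!},\qquad\Theta(t)=\frac{\tilde Vt^2}2+\sum_{\nu=2}^r\kappa_\nu\frac{(\ii t)^\nu}{\nu!}.
\]
For $|t|\le\log n$ we have $|\Theta(t)|\le t^2K^{-1/12}$, so (\ref{cf}) gives
\[
\bar\psi(t)\,\E e^{\ii tS^\circ}=e^{-(\tilde V+1/k)t^2/2}\big(1+O(t^2n^{-k})\big).
\]
For all $t$, both $|\bar\psi(t)|$ and $e^{-(\tilde V+1/k)t^2/2}$ are at most $Ce^{-t^2/(4k)}$. With (\ref{swap}) we find
\[
\int\big|\bar\psi(t)\,\E e^{\ii tS}-e^{-(\tilde V+1/k)t^2/2}\big|\,\frac{dt}{|t|}\le Cm^{-\gamma}.
\]
Apply Fourier inversion and remove the conditioning. The distribution function of the ideal pivot is then within $Cm^{-\gamma}$ of $\Phi$.

\medskip\noindent
\emph{Step 6: Return to the data.} Suppose that all ideal windows are good and that $\Delta\le1/K$. We compare the conditional probabilities of $\{G_n\le x\}$ given the real and the ideal inputs, for $|x|\le\log n$. Write $\tilde O(\Delta)$ for $O(\Delta\log^Cn)$.

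All window averages change by $\tilde O(\Delta)$. Because of $\upsilon_0$, the two conditional laws of $\delta$ differ by $\tilde O(\Delta)$ in total variation, so we may use the same $\delta$ in both. The denominators in (\ref{kappahat}) are at least a constant times $\log^{-3}n$, so each $\hat\kappa_\nu^{(l)}$ changes by $\tilde O(\Delta)$. Because of $\upsilon_1,\dots,\upsilon_k$, the selection probabilities also change by $\tilde O(\Delta)$. For each design, the density of $\xi$ is bounded and changes by $\tilde O(\Delta)$ in $L^1$, and $x(\tilde V+1/k)^{1/2}-S$ changes by $\tilde O(\Delta)$.

By (\ref{Gform}), the two conditional probabilities differ by $\tilde O(\Delta)\le K\min(\Delta,1)$. This bound is trivial when $\Delta>1/K$. Combine it with (\ref{Delta}) and Step 5, and use monotonicity for $|x|>\log n$. For large $n$ we obtain
\begin{equation}\label{stagek}
\sup_x|P(G_n\le x)-\Phi(x)|\le CK^2m^{-\gamma}\le n^{-\gamma+(\gamma+3)/k}.
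\end{equation}

We next bound $\tilde V$. The coefficients of $(1-z)^{1/2}$ are summable with sum zero, and $|(1-z)^{1/2-d}|_1\le2$. Therefore
\[
\big|\rho-q(z)(1-z)^{1-d}A(z)\big|_1\le C\big|(1-z)^{1/2}M_K(z)\big|_1\to0 .
\]
By (\ref{perturb}), (\ref{Delta}) and Step 4, it follows that $S^\circ-S_{n,D}\to0$ in probability for each of the $k$ designs. This is uniform over $\cP(1,4,k)$ and over fixed values of $\delta$ with $|\delta-d|\le2\log^{-4}n$. Since $\E(S^\circ)^4\le C$, truncation gives $\kappa_2\le\E S_{n,D}^2+o(1)$, with the same uniformity. Now use (\ref{unbiased}), the above comparison of the real and ideal estimates, and the selection rule. For large $n$, with probability at least $1-1/k$,
\begin{equation}\label{stagevar}
|\delta-d|\le2\log^{-4}n\qquad\text{and}\qquad n^{1-2\delta}\hat\sigma_n^2\le\min_{i\le k}\E S_{n,D_i}^2+3/k .
\end{equation}

\medskip\noindent
\emph{Step 7: The choice of $k_n$.} Choose a strictly increasing sequence $n_k$ such that (\ref{stagek}) and (\ref{stagevar}) hold for all $n\ge n_k$ on all classes with $s,p,L\le k$. Let $k_n$ be the largest $k$ with $n_k\le n$, and let $k_n=4$ if there is none. Then $k_n\to\infty$, and (\ref{stagek}) proves Theorem \ref{accuracy}. For a fixed process, (\ref{stagevar}) and Proposition \ref{designs} give $n^{1-2d}\hat\sigma_n^2\le A(1)^2V(d,J)+o_P(1)$. This is Theorem \ref{attain}. $\square$

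\subsection*{Proof of Theorem \ref{accuracylower}}
Suppose that the supremum is $o(n^{-\gamma})$ along a subsequence, to which we restrict attention. Let $P_0$ be the law of i.i.d. standard normal data. We first show that
\begin{equation}\label{equiv}
\check\mu_n/\check\sigma_n-\sqrt n\,\bar X_n\to0\quad\text{in }P_0\text{-probability}.
\end{equation}
The pair $(\sqrt n\,\check\mu_n,\sqrt n\,\bar X_n)$ is tight under $P_0$. Let $(T,Z)$ be a limit along a further subsequence. By Le Cam's third lemma, the pair also converges when the mean is $\tau/\sqrt n$. In the limit $Z\sim N(\tau,1)$, and the law of $T$ given $Z$ does not depend on $\tau$. By contiguity and the hypotheses, $\E_\tau(T-\tau)^2\le1$ for all $\tau$. Unless $T=Z$ a.s., the estimator $(T+Z)/2$ would have risk below $1$ everywhere, contradicting the admissibility of $Z$. So $\sqrt n(\check\mu_n-\bar X_n)\to0$. Hence $|\check\mu_n/\check\sigma_n|\ge|\sqrt n\,\bar X_n|-o_P(1)$. The two variables in (\ref{equiv}) have the same limit law, and they have the same sign with probability tending to one. This proves (\ref{equiv}).

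Let $E=\{\check\mu_n\le\check\sigma_n\}$ and $E^*=\{\sqrt n\,\bar X_n\le1\}$. If the laws $P_1$ of the sample satisfy $\chi^2(P_1,P_0)=O(\eta^2)$, then (\ref{equiv}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{chi}
P_1(E)-P_0(E)=P_1(E^*)-P_0(E^*)+o(\eta).
\end{equation}

Suppose first that $\gamma=s$. Let $P_1$ be Gaussian with $\mu=d=0$ and $A(z)=1+\eta zM_n(z)$, where $\eta=n^{-s}$. This process lies in $\cP(s,p,L)$ for large $n$. Its covariance matrix is $I+R$, where $R$ has diagonal entries $\eta^2/n$ and off-diagonal entries $(\eta+O(\eta^2))/n$. Hence $\chi^2(P_1,P_0)=\det(I-R^2)^{-1/2}-1=O(\eta^2)$, and $n\,\mathrm{Var}\,\bar X_n=1+\eta+o(\eta)$. By (\ref{chi}), $P_0(E)-P_1(E)\sim\Phi'(1)\eta/2$. This is a contradiction, as both probabilities are $\Phi(1)+o(\eta)$.

Suppose now that $\gamma=p/2-1$. We use a rare outlier, in the spirit of Bahadur and Savage \cite{BS}. Let $P_2$ be the law of $X_t=Z_t+10\sqrt n\,(\iota_t-\epsilon)$. Here all variables are independent, the $Z_t$ are standard normal, and the $\iota_t$ are Bernoulli with mean $\epsilon=(10\sqrt n)^{-p}$. This process has $\mu=0$ and lies in $\cP(s,p,L)$. Put $\eta=10n\epsilon$, which is of exact order $n^{-\gamma}$. Then $P_2$ is within $\eta/10$, in total variation, of the law $P_1$ of i.i.d. $N(-\eta/\sqrt n,1)$ data, and $\chi^2(P_1,P_0)=e^{\eta^2}-1$. By (\ref{chi}),
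\[
P_2(E)-P_0(E)\ge\big(\Phi'(1)-1/10+o(1)\big)\eta .
\]
As $\Phi'(1)>1/5$, this is again a contradiction. $\square$

\subsection*{Proof of Theorem \ref{lengthlower}}
We show that a change of $\mu$ can be imitated by a change in the laws of the innovations, whose information is arbitrarily close to $1/V$, where $V=V(d,J)$. The innovations within the sample are shifted, and nearly all earlier ones are tilted.

\medskip\noindent
\emph{Step 1: The direction.} Let $v$ be the minimizer in (\ref{Vstar}), and put $u=(v-\Pi v+J^{-1}\Pi v)/V$. The first order condition says that $\langle u,v'\rangle=\Lambda(v')$ for all $v'\in\mathcal V$. By (\ref{inV}), for bounded $b$ supported by $[0,1]$,
\begin{equation}\label{u}
\langle u,I^db\rangle=\int b,\qquad\text{and also}\qquad\|u\|^2+(J-1)\|\Pi u\|^2=Q(v)/V^2=1/V .
\end{equation}
Let $\mathcal T_n$ be the Fourier multiplier whose symbol is the second multiplier in (\ref{fourier}) divided by the first. This symbol has modulus at most $L^2$, and it tends to $1$ at every $y\ne0$. So the adjoint satisfies $\mathcal T_n^*u\to u$ in $L^2$. Let $u_{nj}$ be the average of $\mathcal T_n^*u$ over the $j$th cell. The step functions with these values also converge to $u$ in $L^2$, and in particular $\max_j|u_{nj}|=o(\sqrt n)$. Take for $b$ the indicator of the $t$th cell. Since $\langle\mathcal T_n^*u,\mathcal A_nb\rangle=\langle u,I^db\rangle=1/n$, we get the exact identity
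\begin{equation}\label{exact}
\sum_{j\le t}a_{t-j}u_{nj}=A(1)n^d,\qquad1\le t\le n .
\end{equation}

\noindent
\emph{Step 2: Two experiments.} Let $f$ be the density of $\zeta_1$ and $\ell=-f'/f$. Then $\ell(x)-x$ is orthogonal to $1$ and $x$ in $L^2(f)$, and its squared norm is $J-1$. Put $\bar u=\int_0^1u$. Choose bounded Lipschitz functions $g_1$ and $g_2$ that are close in $L^2(f)$ to $-\bar u(\ell(x)-x)$ and to $x$, respectively, and that satisfy
\[
\E g_1(\zeta_1)=\E\zeta_1g_1(\zeta_1)=\E g_2(\zeta_1)=0,\qquad\E\zeta_1g_2(\zeta_1)=1 .
\]
Fix $\tau\in\mathbb R$ and put $\theta=\tau/\sqrt n$. Let $P_{n,\tau}$ be the law of the sample from (\ref{model}) with mean $\mu+\theta A(1)n^d$ and innovation density $f_\theta=(1+\theta g_1)f$. These innovations are centered. After their standard deviation is absorbed into $A$, the process lies in $\cP(s,p,2L)$ for large $n$.

Call $j\le n$ \emph{shifted} if $j\ge1$ or $|u_{nj}|>n^{1/4}$, and \emph{tilted} otherwise. Under $Q_{n,\tau}$, let the variables $\tilde\zeta_j$, $j\le n$, be independent. Their density is $f_\theta(\cdot-\theta u_{nj})$ for shifted $j$, and $(1+\theta u_{nj}g_2)f$ for tilted $j$. In both cases $\E\tilde\zeta_j=\theta u_{nj}$. The sample is $\tilde X_t=\mu+\sum_ja_{t-j}\tilde\zeta_j$, which has law $P$ when $\tau=0$.

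The families $f_y(\cdot-x)$ and $(1+xg_2)f$ are differentiable in quadratic mean at the origin, with scores $x\ell+yg_1$ and $xg_2$. The parameters attached to the indices $j$ tend to zero uniformly, and the sum of their squares is bounded. There are only $O(\sqrt n)$ shifted indices $j\le0$. By the $L^2$ convergence in Step 1, they contribute $o(1)$ to the information. Le Cam's expansion for independent observations \cite{LY} therefore gives, under $Q_{n,0}$,
\[
\log\frac{dQ_{n,\tau}}{dQ_{n,0}}=\tau Z_n-\frac{\tau^2}2\mathcal I+o_P(1),\qquad Z_n\Rightarrow N(0,\mathcal I),
\]
where
\[
\mathcal I=\E g_2(\zeta_1)^2\int_{-\infty}^0u^2+\int_0^1\E\big(u(x)\ell(\zeta_1)+g_1(\zeta_1)\big)^2dx .
\]
As $g_1$ and $g_2$ approach their targets, $\mathcal I$ tends to $\|u\|^2+(J-1)\|\Pi u\|^2$, which is $1/V$ by (\ref{u}).

\medskip\noindent
\emph{Step 3: The two samples have nearly the same law.} Let $\mathbf T=(a_{t-j})_{1\le t,j\le n}$, a lower triangular matrix. For $j\le0$ put $\mathbf e_j=\mathbf T^{-1}(a_{t-j})_{1\le t\le n}$. We first show that
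\begin{equation}\label{leverage}
\sum_{j\le0}|\mathbf e_j|_2^2=O(\log n).
\end{equation}
Write $1/a(z)=\sum\pi_lz^l$, $(1-z)^d=\sum\pi_l^0z^l$ and $1/A(z)=\sum\tilde A_lz^l$. Wiener's lemma and $(1/A)'=-A'/A^2$ give $\sum l|\tilde A_l|<\infty$. Under $P$, the $t$th coordinate of $\sum_{j\le0}\mathbf e_j\zeta_j$ equals $-\sum_{l\ge t}\pi_l(X_{t-l}-\mu)$. We have $|\pi_l^0-\pi_{l+1}^0|\le Cl^{-2-d}$, and a sum of $l$ consecutive observations has standard deviation $O(l^{1/2+d})$. Summation by parts thus gives $\|\sum_{l\ge i}\pi_l^0(X_{-l}-\mu)\|_2\le C(1+i)^{-1/2}$ for $i\ge0$. The $t$th coordinate therefore has $L^2$ norm at most
\[
C\sum_l|\tilde A_l|\big(1+\max(t-l,0)\big)^{-1/2}\le Ct^{-1/2},
\]
and (\ref{leverage}) follows.

Now let the $\zeta_j$ be i.i.d. with density $f_\theta$, and couple them with the $\tilde\zeta_j$, independently for different $j$. For shifted $j$, take $\tilde\zeta_j=\zeta_j+\theta u_{nj}$. For tilted $j$, both densities are $(1+O(n^{-1/4}))f$, so a maximal coupling has $\E(\tilde\zeta_j-\zeta_j)^2=O(n^{-1/4})$. Let $X$ be the sample with law $P_{n,\tau}$ built from the $\zeta_j$. By (\ref{exact}) and (\ref{leverage}),
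\[
\tilde X=X+\mathbf T\mathbf r,\qquad\mathbf r=\sum_{j\le0}\mathbf e_j(\tilde\zeta_j-\zeta_j-\theta u_{nj}),\qquad\E|\mathbf r|_2^2=O(n^{-1/4}\log n).
\]
Given all variables with $j\le0$, passing from $X$ to $\tilde X$ amounts to shifting $(\zeta_1,\dots,\zeta_n)$ by $\mathbf r$. The densities $f_\theta$ have bounded Fisher information, so the Hellinger distance between the two conditional laws is $O(|\mathbf r|_2)$. Hence the total variation distance between $P_{n,\tau}$ and the law of $\tilde X$ tends to zero.

\medskip\noindent
\emph{Step 4: Conclusion.} Let $T_n$ be the midpoint of $\check I_n$, minus $\mu$, divided by $A(1)n^{d-1/2}$. By contiguity, $Q_{n,\tau}(n^{1/2-d}|\check I_n|\le c)\to1$. By Step 3 and the coverage assumption,
\[
\limsup_{n\to\infty}Q_{n,\tau}\big(|T_n-\tau|>c/(2A(1))\big)\le\alpha\qquad\text{for every }\tau .
\]
The local asymptotic minimax theorem (\cite{vdVW}, Theorem 3.11.5), applied to the experiments $Q_{n,\tau}$, states that for $x\ge0$,
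\[
\sup_{\mathcal F\subset\mathbb R\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{\tau\in\mathcal F}Q_{n,\tau}(|T_n-\tau|>x)\ge2\big(1-\Phi(x\sqrt{\mathcal I})\big).
\]
Therefore $c\ge2z_{\alpha/2}A(1)/\sqrt{\mathcal I}$. Letting $\mathcal I\to1/V$ completes the proof. $\square$

\end{document}
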